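# Determinizability of monodic first-order temporal logic is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring and synthesis from temporal specifications rest on deterministic automata. For first-order linear temporal logic (FOLTL) on finite words, pure-past sentences are known to translate into deterministic *first-order automata*. We ask which other sentences do. Over the empty theory, we prove that this question is $\Sigma^0_2$-complete already for sentences with one variable, no equality and only future operators, a monodic fragment in which satisfiability and equivalence are decidable. The same holds for the existence of a monitor whose memory is polynomial in the size of the domain. For these sentences it is also undecidable whether a pure-past equivalent exists, and the arity needed by a deterministic automaton has no computable bound. The proof lets sets of elements audit a simulated computation that no single sentence could verify. Finally, we show that realizability over a countably infinite domain is undecidable for one-variable sentences, and decidable for the pure-past ones with propositional outputs.

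## 1 Introduction

Every formula of linear temporal logic on finite words has a deterministic automaton and a pure-past equivalent (De Giacomo et al. 2020). The automaton serves as a monitor, and as the arena on which reactive synthesis is solved (De Giacomo and Vardi 2015).

Geatti, Gianola, and Gigante (2024) introduced *first-order automata* to bring this method to FOLTL. The states of these automata are first-order structures, and a sentence describes the transitions. They showed that every FOLTL sentence has an automaton, which is deterministic if the sentence is pure-past. They left determinization open, and named synthesis and monitoring as its main uses.

The natural place to look for an effective theory is the *monodic* fragment, where temporal subformulas have at most one free variable. Its core is the one-variable fragment without equality. There, satisfiability is decidable (Hodkinson, Wolter, and Zakharyaschev 2000), and hence so is equivalence. One would hope at least to recognize the sentences of this core that can be determinized, and to bound the cost. We prove that neither is possible. Our results, all for finite words and the empty theory, are as follows.

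1. It is $\Sigma^0_2$-complete whether a pure-future one-variable sentence has a deterministic first-order automaton, with no restriction on the state signature. So neither answer is semi-decidable. The same holds for monitoring with polynomial memory.
2. No algorithm separates the sentences that have a pure-past one-variable equivalent from those that have no deterministic automaton at all. Every intermediate property is therefore undecidable.
3. When a deterministic automaton exists, its least arity has no computable bound. When a pure-past one-variable equivalent exists, its least length has none.
4. Over a countably infinite domain, realizability of one-variable sentences is decidable for pure-past sentences with propositional outputs. It is undecidable for pure-future sentences with no outputs, and for pure-past sentences with one unary output.

The main obstacle is that a decidable logic cannot define the halting computations of a counter machine. In particular, our sentences cannot say that a set is a singleton. We distribute the verification among *auditors*, which are subsets of the domain. Each auditor checks a small part of a simulation, and our sentence consults only one of them. A word may cheat any auditor that is not consulted. A deterministic automaton, however, does not know which auditor will be consulted, so it must remember all those that are still satisfied. We arrange that a word satisfying many auditors contains a long correct computation.

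Section 2 fixes the setting. Sections 3 and 4 describe the simulation and its audit, and Section 5 turns them into a sentence. Section 6 derives Items 1–3, Section 7 treats synthesis, and Section 8 discusses related work. Proofs are collected in the Appendix.

## 2 Preliminaries

**Words and sentences.** We use one sort and the empty theory. A word signature $\Sigma$ consists of finitely many non-rigid propositions and unary predicates. A *word* is a finite sequence of $\Sigma$-structures, its *letters*, over a common nonempty domain $D$ that is at most countable.

FOLTL extends first-order logic with *tomorrow* $\mathsf X$, *yesterday* $\mathsf Y$, *until* $\mathsf U$ and *since* $\mathsf S$. The first two are false at the last and at the first position, respectively. The other two are non-strict. We write $\mathsf F\phi$ for $\top\,\mathsf U\,\phi$, $\mathsf G\phi$ for $\neg\mathsf F\neg\phi$, and $\mathit{last}$ for $\neg\mathsf X\top$.

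A *one-variable* formula uses only the variable $x$ and **does not use equality**. A *pure-future* sentence avoids $\mathsf Y,\mathsf S$ and is evaluated at the first position. A *pure-past* sentence avoids $\mathsf X,\mathsf U$ and is evaluated at the last. In both cases $L(\phi)$ is the set of nonempty words satisfying $\phi$, and sentences over $\Sigma$ are *equivalent* if they have the same language.

Satisfiability of one-variable sentences on finite words is decidable (Hodkinson, Wolter, and Zakharyaschev 2000), and EXPSPACE-complete for pure-future ones (Artale, Mazzullo, and Ozaki 2024). Equivalence of a pure-future $\phi$ and a pure-past $\psi$ in this fragment is then decidable, being the validity of $\phi\leftrightarrow\mathsf F(\mathit{last}\wedge\psi)$.

**Automata.** We follow Geatti, Gianola, and Gigante (2024). A *first-order automaton* is a tuple $\langle\Sigma,\Gamma,\phi_0,\phi_T,\phi_F\rangle$. Its states are structures over the domain of the word, in an arbitrary finite signature $\Gamma$. The $\Gamma$-sentences $\phi_0$ and $\phi_F$ define the initial and final states. The $(\Gamma\cup\Sigma\cup\Gamma')$-sentence $\phi_T$ relates a state, a letter and a successor. These sentences may use equality.

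The automaton is *deterministic* if each domain has at most one initial state, each state has at most one successor on each letter, and all initial states agree on $\phi_F$. Its *arity* is the largest arity in $\Gamma$, where a function symbol counts with the arity of its graph.

**Definition 1 (Determinizability).** A sentence $\phi$ is *determinizable* if a deterministic first-order automaton accepts $L(\phi)$. It has *polynomial memory* if there is a polynomial $p$ such that, for every $n\ge1$, the words of $L(\phi)$ with domain $\{0,\dots,n-1\}$ are recognized by a deterministic finite automaton with at most $2^{p(n)}$ states.

Determinizable sentences have polynomial memory, since a state of arity $k$ fits in $O(n^k)$ bits. We also use the following known fact.

**Proposition 1 (Geatti, Gianola, and Gigante 2024).** *Every pure-past FOLTL sentence is determinizable. For a one-variable sentence, arity at most $1$ suffices.*

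## 3 Computations as Sets

A *counter machine* $M$ has counters $1,\dots,\ell$, a finite set $Q$ of states, and an initial state $q_0$. Each state has one instruction:

- $\mathrm{inc}(j,p)$ increments counter $j$ and goes to $p$;
- $\mathrm{dec}(j,p,p')$ goes to $p$ if counter $j$ is zero, and otherwise decrements it and goes to $p'$;
- $\mathrm{halt}$ stops the machine.

The counters start at zero. Some states are *marked*, and a step is marked if it enters a marked state. Let $v(n)$ be the number of marked steps among the first $n$ steps. If $M$ halts, $v$ is eventually constant.

We store each counter as a linked stack whose cells are named by sets.

**Definition 2 (Moves).** A *snapshot* is a tuple $(q,H,R_1,\dots,R_\ell)$ with $q\in Q$ and $H,R_j\subseteq D$. We call $H$ its *clock*. The *initial* snapshot is $(q_0,\emptyset,\dots,\emptyset)$.

A *move* is a pair of snapshots, a *source* $(q^-,H^-,\bar R^-)$ and a *target* $(q^+,H^+,\bar R^+)$. It is *idle* if they are equal and $H^-=D$. It is *proper* if $H^-\subsetneq H^+$ and one of the following holds, with $R_i^+=R_i^-$ for all $i\ne j$:

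1. *(increment of $j$)* the instruction of $q^-$ is $\mathrm{inc}(j,p)$, $q^+=p$, and $R_j^+=H^+$;
2. *(zero test)* the instruction is $\mathrm{dec}(j,p,p')$, $q^+=p$, and $R^-_j=R^+_j=\emptyset$;
3. *(decrement of $j$)* the instruction is $\mathrm{dec}(j,p,p')$, $q^+=p'$, and $R_j^-\neq\emptyset$.

Intuitively, $R_j$ names the top cell of stack $j$, and an increment uses the new clock as a fresh name. A decrement may set $R_j$ to anything. Only the matching increment knows the right value.

**Definition 3 (Trails).** A move $\mu$ *respects* a move $\nu$ if the following holds for every $j$: when $\nu$ is an increment of $j$, $\mu$ is a decrement of $j$, and $R_j^-(\mu)=H^+(\nu)$, then $R_j^+(\mu)=R_j^-(\nu)$.

A *trail of length $n$* is a sequence of snapshots $c_0,\dots,c_n$ such that $c_0$ is initial and each move $(c_{i-1},c_i)$ is proper and respects all earlier ones.

**Lemma 1.** *If $c_0,\dots,c_n$ is a trail, then $M$ makes at least $n$ steps, and the state of $c_i$ is the state of $M$ after $i$ steps. Conversely, if $M$ makes at least $n$ steps, then every chain $\emptyset=B_0\subsetneq\dots\subsetneq B_n\subseteq D$ is the sequence of clocks of a trail.*

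## 4 Audited Blocks

A letter will carry a *kind* (open, step or close), a *label* $Z\subseteq D$, a move, and a second move called its *receipt*. The signature $\Sigma_M$ has a unary predicate for each set in this description. It also has enough propositions for us to fix a surjection from their valuations onto $\{\text{open},\text{step},\text{close}\}\times Q^4$. Thus every $\Sigma_M$-structure is a letter of this form. We write $H_t^-$ and $H_t^+$ for the clocks of the move at position $t$.

A *block* $\beta$ is an open letter followed by zero or more letters that are not open. Its positions are numbered from $0$, and $Z_\beta$ is its first label. A set $A\subseteq D$ *owns* a position $t>0$ if the label at $t$ is $A$.

**Definition 4 (Approval).** A set $A$ *approves* a block if the following hold.

**(A1)** The target at position $0$ is the initial snapshot, and no step letter follows a close letter. The move of each step letter is idle or proper. For each such move, either $H^+\setminus H^-$ is disjoint from $A$, or it is contained in $A$ and $q^+$ is marked.

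**(A2)** $A$ owns some step position and some close position. Let $s_1<\dots<s_m$ be its step positions and $s_{m+1}$ its first close position. For $1\le a\le m$, the receipt at $s_{a+1}$ equals the move at $s_a$.

**(A3)** There are *release positions* $r_1,\dots,r_m$ with $0=r_1<s_1<r_2<\dots<r_m<s_m$ such that, putting $r_{m+1}=s_{m+1}$, we have for $1\le a\le m$:

- *(wait)* the source at $s_a$ is the target at $r_a$, and $H_t^-\supseteq H^+_{r_a}$ for $r_a<t\le s_a$;
- *(guard)* at every step position $t$ with $s_a<t<r_{a+1}$, we have $H_t^-\supseteq H^+_{s_a}$ and the move respects the move at $s_a$;
- *(release)* if $a<m$, then $H^-_{r_{a+1}}\not\supseteq H^+_{s_a}$.

Intuitively, a block is a depth-first search and the clock measures its depth. A waiting auditor demands to own a move out of a given snapshot before the search backtracks past that snapshot. It then guards this move, checking any decrement that undoes it. When the search backtracks past the move, the auditor is released and starts waiting at the snapshot just reached. Receipts serve only to make these checks expressible with future operators.

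Some labels in a block may be sets that do not approve it, and their moves go unguarded. The key lemma finds a branch that avoids them all.

**Lemma 2 (Few auditors).** *Let $\mathcal F\neq\emptyset$ be the family of sets that approve a block. There is a trail $c_0,\dots,c_n$, made of targets of moves of the block, such that $|\mathcal F|\le\max(n,2^{v(n)})$.*

The branch always follows the waiting auditor that is served *last*. By then all the others have been served, so all of them are released at the next snapshot.

The term $2^{v(n)}$ is attained.

**Lemma 3 (Many auditors).** *Suppose $M$ makes at least $n\ge1$ steps, and partition $D$ into nonempty parts $D_1,\dots,D_n$. Let $\mathcal F_n$ consist of the $2^{v(n)}$ unions of parts $D_i$ for which step $i$ is marked. For every $Z\in\mathcal F_n$ there is a block $\beta$ with $Z_\beta=Z$ that all members of $\mathcal F_n$ approve, and in which every unary predicate denotes a union of parts.*

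## 5 From Counter Machines to Temporal Logic

The work of one auditor can be described in either direction of time.

**Lemma 4.** *From $M$ one can compute one-variable sentences $\mathit{fut}[A]$ and $\mathit{past}[A]$, pure-future and pure-past respectively, over $\Sigma_M$ and a further unary predicate $A$. They have the following properties for any block $\beta$ occurring as a factor of a word.*

1. *If $A$ is constant on the word and an open letter follows $\beta$, then $\mathit{fut}[A]$ holds at the first position of $\beta$ iff $A$ approves $\beta$.*
2. *If $A$ is constant on $\beta$, then $\mathit{past}[A]$ holds at the last position of $\beta$ iff $A$ approves $\beta$.*

We may substitute any formula with free variable $x$ for $A$. For two such formulas, $P=P'$ abbreviates $\forall x\,(P(x)\leftrightarrow P'(x))$, and inclusions are abbreviated similarly.

**Encoding 1.** Let $E(x):=\mathsf F(\mathit{last}\wedge Z(x))$, which defines the last label of the word. Put
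$$
\phi_M:=\mathsf F(\mathit{last}\wedge\mathit{open})\wedge
\mathsf F\Big(\mathit{open}\wedge\neg\mathit{last}\wedge Z=E\wedge
\mathsf G\big(\mathit{open}\wedge\neg\mathit{last}\to\mathit{fut}[E]\big)\Big).
$$

The sentence says that the last letter is open, and that its label opened an earlier block and approved every block from that one on. Define $\mathrm{Alive}(u)=\emptyset$ if $u$ has no open letter, and for a block $\beta$ let
$$
\mathrm{Alive}(u\beta)=\{A\in\mathrm{Alive}(u)\cup\{Z_\beta\} : A\text{ approves }\beta\}.
$$
By Lemma 4, for every word $u$ and letter $\sigma$,
$$
u\sigma\in L(\phi_M)\iff\sigma\text{ is open and its label is in }\mathrm{Alive}(u).\tag{1}
$$
A deterministic automaton must therefore represent $\mathrm{Alive}(u)$, whose size is controlled by Lemmas 2 and 3.

**Theorem 1.** *The pure-future one-variable sentence $\phi_M$ has the following properties.*

1. *If $M$ halts, then $\phi_M$ is equivalent to a pure-past one-variable sentence.*
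2. *$\phi_M$ is determinizable iff it has polynomial memory iff $v(n)=O(\log n)$.*
3. *Suppose a deterministic automaton of arity $k$ agrees with $\phi_M$ on all words with finite domain, or on all words with domain $\mathbb N$. Then $v(n)\le k\log_2n+O(1)$.*

## 6 Checking Determinizability

Our main result follows by choosing which states to mark.

**Theorem 2.** *The following hold for pure-future one-variable sentences, on finite words and over the empty theory.*

1. *Determinizability is $\Sigma^0_2$-complete, and so is having polynomial memory.*
2. *Every set of sentences that contains all those with a pure-past one-variable equivalent, and contains only determinizable ones, is undecidable. Having a pure-past one-variable equivalent is $\Sigma^0_1$-complete.*
3. *No computable function of $\phi$ bounds the least arity of a deterministic automaton for $\phi$, when one exists. The same holds for the length of a shortest pure-past one-variable equivalent.*

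By Proposition 1, Item 2 covers equivalence to an arbitrary pure-past FOLTL sentence, and to a pure-past monodic one. For each fixed $k\ge1$, it also covers acceptance by a deterministic automaton of arity at most $k$.

**Monadic and finite-control automata.** In their section on decidable cases, Geatti, Gianola, and Gigante (2024) state that every equality-free automaton with monadic state predicates is equivalent to a *finite-control* one, whose state symbols are propositions. Together with the subset construction, this would make every one-variable sentence determinizable.

As a statement about languages it does not hold. Over $D=\{0,1\}$, consider the two words in which $p$ takes the values $\{0\},\{0\}$ and $\{0\},\{1\}$. The sentence $\exists x\,\mathsf G\,p(x)$ separates them. Their letters are isomorphic position by position, so no finite-control automaton does. The decidability results quoted in Section 2 are independent of that statement.

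## 7 Reactive Synthesis

Split $\Sigma$ into *inputs* and *outputs*, and fix the domain $\mathbb N$. At each instant the environment interprets the inputs. The controller then interprets the outputs and may stop the play. It wins if it stops with a word in $L(\phi)$. The sentence $\phi$ is *realizable* if the controller has a winning strategy, which need not be definable.

**Theorem 3.** *Over the domain $\mathbb N$, realizability of one-variable sentences is:*

1. *decidable for pure-past sentences whose outputs are propositions;*
2. *undecidable for pure-future sentences, even without outputs;*
3. *undecidable for pure-past sentences whose only output is one unary predicate.*

Items 1 and 2 show that the direction of time matters for decidability. Item 3 shows that a deterministic automaton of arity $1$ is not enough for synthesis once the controller chooses sets.

## 8 Discussion, Related Work, and Future Directions

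The closest results concern determinizability of timed automata (Finkel 2006) and of register automata. Clemente, Lasota, and Piórkowski (2022) prove it undecidable for one-register automata, and decidable when the number of registers of the target is fixed. Those classes are not closed under complement. Indeed, for register automata over equality without guessing, a language is deterministic as soon as it and its complement are recognizable (Klin, Lasota, and Toruńczyk 2021). Our source logic is closed under negation, and our targets may store arbitrary relations.

The language (1) refines the classical language "the last value occurred before" from the theory of register automata (Kaminski and Francez 1994), with sets as values. The counting in Theorem 1(3) is in the spirit of the communication argument of Abiteboul, Herr, and Van den Bussche (1996). They, and Toman and Niwiński (1996), separated first-order temporal logic from logic with explicit timestamps. Polynomial memory for past constraints goes back to Chomicki (1995). The new ingredient here is the audit of Section 4, which ties the memory needed by a sentence to an arbitrary computation.

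Monodic logics become undecidable when equality or counting is added (Degtyarev, Fisher, and Lisitsa 2002; Hampson and Kurucz 2015). Our sentences use neither. The reductions in Theorem 3 follow the familiar pattern in which one player checks the other's simulation, as in Bhaskar and Praveen (2022). Grange and Lehaut (2023) and Winkler (2025) study synthesis in other first-order settings.

Two questions remain. First, we do not know whether polynomial memory implies determinizability for every one-variable sentence, as it does for the sentences $\phi_M$. Second, Theorem 2 rules out any recursively enumerable criterion for determinizability that is both sound and complete. It would be useful to find broad sufficient conditions that allow future operators.

## A Proofs

### Proof of Lemma 1

View counter $j$ as a stack of step numbers: an increment at step $i$ pushes $i$, and a decrement pops. Let $\tau_j(i)$ be the top after step $i$, or $0$ if the stack is empty. If step $i$ decrements $j$ and $a=\tau_j(i-1)$, then step $a$ increments $j$ and $\tau_j(i)=\tau_j(a-1)$.

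Given a chain $(B_i)$, call $(q_i,B_i,B_{\tau_1(i)},\dots,B_{\tau_\ell(i)})$ the $i$-th *canonical* snapshot, where $q_i$ is the state after $i$ steps. The sets $B_i$ are distinct and only $B_0$ is empty. So the canonical snapshots form a trail, which proves the converse statement.

Now take any trail, with clocks $B_i$. We show by induction that it is canonical. Suppose that $c_0,\dots,c_{i-1}$ are. The next move is proper, so $M$ has not halted. In $c_{i-1}$, the set $R_j$ is empty iff counter $j$ is zero, so the move takes the same branch as $M$. Definition 2 then fixes all of $c_i$, except for $R_j$ after a decrement of $j$. In that case the move respects move number $a=\tau_j(i-1)$, so the new value is $B_{\tau_j(a-1)}=B_{\tau_j(i)}$. ∎

### Proof of Lemma 2

The family $\mathcal F$ is finite, since its members are labels. We construct positions $0=t_0<\dots<t_n$ and distinct sets $A_1,\dots,A_n\in\mathcal F$. Let $c_i$ be the target at $t_i$ and $B_i$ its clock. We maintain three conditions.

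- **(I1)** $c_0,\dots,c_n$ is a trail, and for $i\ge1$ position $t_i$ is a step with move $(c_{i-1},c_i)$.
- **(I2)** For $i\ge 1$, $A_i$ owns $t_i$, and $H_t^-\supseteq B_i$ whenever $t_i<t\le t_n$.
- **(I3)** $t_n$ is a release position of every member of $\mathcal G=\mathcal F\setminus\{A_1,\dots,A_n\}$.

They hold for $n=0$. Suppose they hold for $n$, with $\mathcal G\ne\emptyset$ and $B_n\ne D$.

For $A\in\mathcal G$, let $s(A)$ be the first position after $t_n$ that $A$ owns. By (I3) and (wait), it is a step position with source $c_n$. Choose $A_{n+1}\in\mathcal G$ with $s(A_{n+1})$ largest, and put $t_{n+1}=s(A_{n+1})$.

By (A1), all positions $t$ with $t_n<t\le t_{n+1}$ are steps. By (wait) for $A_{n+1}$, they have $H_t^-\supseteq B_n$. Each of their moves is proper or has target clock $D$. Hence
$$
H_t^+\supsetneq B_n=H^-_{t_{n+1}}\qquad\text{for }t_n<t\le t_{n+1}.\tag{2}
$$

*Condition (I2)* persists because $B_i\subseteq B_n$ for $i\le n$.

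*Condition (I1).* The move at $t_{n+1}$ has source $c_n$, and it is proper since $B_n\neq D$. Fix $1\le i\le n$ and write $t_i=s_a$ in the notation of Definition 4 for $A_i$. Then $r_{a+1}>t_{n+1}$. This follows from (I2) and (release) if $a<m$, and from (A1) if $a=m$. So, by (guard), the move at $t_{n+1}$ respects the move at $t_i$.

*Condition (I3).* Let $A\in\mathcal G\setminus\{A_{n+1}\}$, and use the notation of Definition 4 for $A$. Let $s_a$ be its last position before $t_{n+1}$. By the choice of $A_{n+1}$,
$$
t_n<s_a<t_{n+1}<s_{a+1}.
$$
By (2) at $t=s_a$, condition (guard) excludes $t_{n+1}<r_{a+1}$. Thus $r_{a+1}\le t_{n+1}$, and in particular $a<m$. By (2) at $t=r_{a+1}$, condition (wait) excludes $r_{a+1}<t_{n+1}$. So $t_{n+1}=r_{a+1}$.

The construction ends with $\mathcal G=\emptyset$ or $B_n=D$. In the first case $|\mathcal F|=n$. In the second, the sets $B_i\setminus B_{i-1}$ partition $D$. By (A1), every member of $\mathcal F$ is a union of parts for which the state of $c_i$ is marked. By Lemma 1 there are $v(n)$ such parts, so $|\mathcal F|\le2^{v(n)}$. ∎

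### Proof of Lemma 3

Let $c_0,\dots,c_n$ be the canonical trail with clocks $B_i=D_1\cup\dots\cup D_i$. List $\mathcal F_n$ as $A_1,\dots,A_K$. Write $[A;c,c']$ for a step letter with label $A$ and move $(c,c')$. For $0\le k\le K$, define the concatenations
$$
W(n,k)=\prod_{j=1}^k[A_j;c_n,c_n],\qquad
W(i,k)=\prod_{j=1}^k\Big([A_j;c_i,c_{i+1}]\;W(i+1,j-1)\Big)\quad(i<n).
$$
The labels in $W(i,k)$ are among $A_1,\dots,A_k$, and its source clocks contain $B_i$.

The block consists of an open letter with label $Z$ and target $c_0$, then $W(0,K)$, then one close letter for each $A_j$. Fill in the receipts as (A2) requires, and set all unspecified snapshots to $c_0$. Then (A1) and (A2) hold for each $A_j$, and all predicates denote unions of parts. Condition (A3) follows from the next claim with $i=0$ and $k=K$.

*Claim.* Let $j\le k$. Suppose an occurrence of $W(i,k)$ directly follows a release position of $A_j$ with target $c_i$. Then further release positions can be chosen so that (wait), (guard) and (release) hold for $A_j$ throughout the occurrence. At its end, $A_j$ guards a move whose target clock contains $B_{\min(i+1,n)}$.

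We use downward induction on $i$. For $i=n$, the set $A_j$ waits until its own letter and guards afterwards. All moves are idle and all clocks are $D$, so the conditions hold.

For $i<n$, the set $A_j$ waits through the first $j-1$ factors, and then owns a move with source $c_i$. It guards this move through $W(i+1,j-1)$. The source clocks there contain $B_{i+1}$, and each move is idle or a later move of the trail. So (guard) holds.

Each remaining factor, numbered $j'>j$, begins while $A_j$ guards a move whose target clock contains $B_{i+1}$. Its first letter has source clock $B_i$ and target $c_{i+1}$, so we make it a release position. The induction hypothesis applies to the rest of the factor, $W(i+1,j'-1)$, and leaves $A_j$ guarding a move whose target clock again contains $B_{i+1}$. ∎

### Proof of Lemma 4

For a sentence $\alpha$ and an atom $P$, put
$$
P^{\to\alpha}:=\mathsf X\big(\neg\alpha\,\mathsf U\,(\alpha\wedge P)\big),\qquad
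P^{\leftarrow\alpha}:=\mathsf Y\big(\neg\alpha\,\mathsf S\,(\alpha\wedge P)\big).
$$
These give the value of $P$ at the next and at the previous position satisfying $\alpha$. We apply the notation componentwise to snapshots and moves.

Equality of snapshots or moves, and the conditions "idle", "proper" and "respects", are Boolean combinations of propositions and set inclusions. So they are one-variable sentences, also for values fetched in this way.

Let $\mathit{own}:=\neg\mathit{open}\wedge Z=A$. Let $\mathit{init}$ say that the target is initial. Let $\mathit{ok}$ say that, if the letter is a step, its move is as in (A1). We write $\mathit{mv}$, $\mathit{src}$, $\mathit{tgt}$ and $\mathit{rc}$ for the current move, its source and target, and the current receipt.

*Future.* A hat stands for the superscript $\to\mathit{own}$, and $C$ is the target clock of $\widehat{\mathit{rc}}$. Define
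$$
\begin{aligned}
\mathit{wait}&:=\mathit{tgt}=\widehat{\mathit{src}}\ \wedge\ \mathsf X\big((\mathit{step}\wedge\neg\mathit{own}\wedge H^-\supseteq\widehat{H^-})\ \mathsf U\ (\mathit{step}\wedge\mathit{own})\big),\\
\mathit{guard}&:=\neg\mathit{open}\wedge\neg\mathit{own}\wedge\big(\mathit{step}\to (H^-\supseteq C\wedge\mathit{mv}\text{ respects }\widehat{\mathit{rc}})\big),\\
\mathit{end}&:=(\mathit{close}\wedge\mathit{own})\vee(\mathit{step}\wedge\neg\mathit{own}\wedge H^-\not\supseteq C\wedge\mathit{wait}),\\
\mathit{serve}&:=\mathit{mv}=\widehat{\mathit{rc}}\ \wedge\ \mathsf X(\mathit{guard}\ \mathsf U\ \mathit{end}),\\
\mathit{fut}[A]&:=\mathit{init}\wedge\mathit{wait}\wedge\mathsf X\Big(\big(\mathit{ok}\wedge(\mathit{close}\to\neg\mathsf X\mathit{step})\wedge(\mathit{step}\wedge\mathit{own}\to\mathit{serve})\big)\ \mathsf U\ \mathit{open}\Big).
\end{aligned}
$$
The conjuncts $\mathit{init}$, $\mathit{ok}$ and $\mathit{close}\to\neg\mathsf X\mathit{step}$ express (A1). At position $0$, $\mathit{wait}$ says that $s_1$ exists and that (wait) holds for $a=1$.

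At $s_a$, $\mathit{serve}$ requires a next owned position $s_{a+1}$ in the block, with the receipt prescribed by (A2). Strictly between $s_a$ and $s_{a+1}$, the value $\widehat{\mathit{rc}}$ is thus the move at $s_a$. The until in $\mathit{serve}$ therefore expresses (guard). It ends either at $s_{m+1}$, or at a position that satisfies (release) and starts the next (wait). This proves Item 1.

*Past.* Let $\nu:=\mathit{mv}^{\leftarrow\mathit{own}}$, and define
$$
\begin{aligned}
\mathit{out}&:=\mathit{step}\wedge\neg\mathit{own}\wedge H^-\not\supseteq H^+(\nu),&
\mathit{on}&:=\mathsf Y\big((\neg\mathit{open}\wedge\neg\mathit{out})\ \mathsf S\ (\mathit{step}\wedge\mathit{own})\big),\\
\mathit{rel}&:=\mathit{open}\vee(\mathit{on}\wedge\mathit{out}),&
\mathit{seen}&:=\mathsf Y(\neg\mathit{open}\ \mathsf S\ \mathit{own}),\\
\mathit{done}&:=\neg\mathit{open}\ \mathsf S\ (\mathit{close}\wedge\mathit{own}),&
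\mathit{exit}&:=\mathit{close}\wedge\mathit{own}\wedge\neg\mathsf Y\mathit{done}.
\end{aligned}
$$
Let $\chi$ be the conjunction of:

1. $\mathit{ok}\wedge(\mathit{step}\to\neg\mathsf Y\mathit{close})$;
2. $((\mathit{step}\wedge\mathit{own}\wedge\mathit{seen})\vee\mathit{exit})\to\mathit{rc}=\nu$;
3. $\mathit{exit}\to\mathit{on}$;
4. $(\mathit{step}\wedge\mathit{on})\to\big(\neg\mathit{own}\wedge(\mathit{out}\vee\mathit{mv}\text{ respects }\nu)\big)$;
5. $(\mathit{step}\wedge\neg\mathit{on})\to\big(H^-\supseteq(H^+)^{\leftarrow\mathit{rel}}\wedge(\mathit{own}\to\mathit{src}=\mathit{tgt}^{\leftarrow\mathit{rel}})\big)$.

Put $\mathit{past}[A]:=\mathit{done}\wedge\big((\neg\mathit{open}\wedge\chi)\ \mathsf S\ (\mathit{open}\wedge\mathit{init})\big)$.

Suppose it holds at the end of the block. Clause 1 and $\mathit{init}$ give (A1). By $\mathit{done}$ and Clause 3, the set $A$ owns a close position and a step position, and no position between $s_m$ and $s_{m+1}$ satisfies $\mathit{out}$. Clause 2 gives (A2).

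For $a<m$, Clause 4 makes $\mathit{on}$ false at $s_{a+1}$. So some position between $s_a$ and $s_{a+1}$ satisfies $\mathit{out}$. Let $r_{a+1}$ be the first, which gives (release). Among the positions $1,\dots,s_{m+1}$, the sentence $\mathit{on}$ now holds exactly on the intervals $(s_a,r_{a+1}]$, and $\mathit{rel}$ holds exactly at $r_2,\dots,r_m$. Clauses 4 and 5 give (guard) and (wait).

Conversely, let $A$ approve the block. By (guard) and (release), $r_{a+1}$ is the first position after $s_a$ satisfying $\mathit{out}$ when $a<m$, and there is none between $s_m$ and $s_{m+1}$. So $\mathit{on}$ and $\mathit{rel}$ have the description just given, and all clauses follow. Neither direction depends on the letters before the block. ∎

### Proof of Theorem 1

**Item 1.** Let $M$ halt after $h$ steps, and put $K=2^h$. All members of $\mathrm{Alive}(u)$ approve the last block of $u$, so Lemmas 1 and 2 give $|\mathrm{Alive}(u)|\le K$.

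We store these sets in slots $1,2,\dots$. A new label enters slot $1$, and surviving sets shift upwards until a free slot is reached. Thus each slot depends only on the earlier ones. Define pure-past formulas, by induction on $j$:
$$
\begin{aligned}
\mathit{load}_1&:=\mathit{open},& A_1(x)&:=\neg\mathit{load}_1\ \mathsf S\ (\mathit{load}_1\wedge Z(x)),\\
\mathit{keep}_j&:=\mathsf Y\mathit{past}[A_j]\wedge Z\ne\mathsf YA_j,&
\mathit{live}_j&:=(\mathit{open}\to\mathit{keep}_j)\ \mathsf S\ \mathit{load}_j,\\
\mathit{load}_{j+1}&:=\mathit{load}_j\wedge\mathsf Y\mathit{live}_j\wedge\mathit{keep}_j,&
A_{j+1}(x)&:=\neg\mathit{load}_{j+1}\ \mathsf S\ (\mathit{load}_{j+1}\wedge\mathsf YA_j(x)).
\end{aligned}
$$
The values of $A_j$ and $\mathit{live}_j$ change only at open letters, and no slot is live before the first one. We claim that, throughout a block $\beta$ preceded by $u$, the live slots have indices at most $K+1$ and list $\mathrm{Alive}(u)\cup\{Z_\beta\}$ without repetition.

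At the first position of $\beta$, say that slot $j$ *survives* if $\mathsf Y\mathit{live}_j\wedge\mathit{keep}_j$ holds. By induction and Lemma 4, the old contents of the surviving slots list $\mathrm{Alive}(u)\setminus\{Z_\beta\}$ without repetition. So the least index $j$ that does not survive is at most $K+1$.

Exactly the slots $1,\dots,j$ are loaded. They receive $Z_\beta$ and the old contents of slots $1,\dots,j-1$. Every later slot keeps its content, and is live iff it survives. This proves the claim. By (1), $\phi_M$ is equivalent to
$$
\mathit{open}\wedge\bigvee_{j=1}^{K+1}\big(\mathsf Y(\mathit{live}_j\wedge\mathit{past}[A_j])\wedge Z=\mathsf YA_j\big).
$$

**Item 3.** If $M$ halts, then $v$ is bounded. Otherwise fix $n\ge1$. Let $D$ be $\{0,\dots,n-1\}$ or $\mathbb N$, according to the hypothesis, and partition it into $n$ nonempty parts.

For each nonempty $\mathcal G\subseteq\mathcal F_n$, concatenate the blocks of Lemma 3 for all $Z\in\mathcal G$ into a word $u_{\mathcal G}$. Then $\mathrm{Alive}(u_{\mathcal G})=\mathcal G$. By (1), each of these words has an accepted extension, and any two are distinguished by one further letter. So they lead to $2^{2^{v(n)}}-1$ different states.

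A permutation of $D$ that preserves every part fixes $u_{\mathcal G}$, and therefore maps its run to a run. The run is unique, so its last state is invariant under all such permutations. The orbit of a tuple is determined by the parts of its entries and the equalities among them. There are thus $O(n^k)$ orbits of tuples of length at most $k$.

Every relation and function graph of an invariant state is a union of orbits. So there are $2^{O(n^k)}$ invariant states, and $2^{v(n)}=O(n^k)$.

**Item 2.** Determinizability implies polynomial memory. If $M$ halts, then $v$ is bounded. If it does not, the words $u_{\mathcal G}$ show that a deterministic finite automaton for the domain $\{0,\dots,n-1\}$ needs at least $2^{2^{v(n)}}-1$ states. So polynomial memory implies $v(n)=O(\log n)$.

Suppose now that $v(n)\le d\log_2n+d$ for all $n\ge1$, with $d\ge1$ an integer. After a word $u$, call two elements equivalent if they satisfy the same predicates in every letter, and let $\kappa$ be the number of classes. The clocks of the trail in Lemma 2 are unions of classes, so its length is at most $\kappa$. Hence
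$$
|\mathrm{Alive}(u)|\le2^d\kappa^d.
$$
A *slot* is an index $j\in\{0,\dots,2^d\}$ together with a $d$-tuple of classes. There are more slots than members of $\mathrm{Alive}(u)$. The automaton keeps the following relations, where $\bar y$ is a $d$-tuple of variables.

- A total preorder $\preceq$ whose classes are the current classes. It starts as the full relation. Each letter breaks ties according to a fixed order on the combinations of unary predicates. This orders the slots lexicographically.
- Relations $\mathit{Live}_j(\bar y)$ and $T_j(\bar y,x)$, telling whether a slot is live and which set it holds.
- For each subformula $\theta$ of $\mathit{past}[A]$, a relation $V_{j,\theta}(\bar y,x)$. It gives the current truth value of $\theta$ when $A$ denotes, at each position, the set $T_j(\bar y,\cdot)$ stored just after that position.
- A proposition $\mathit{acc}$, which is the acceptance condition.

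All but $\preceq$ start empty or false. A letter that is not open leaves $\mathit{Live}_j$ and $T_j$ unchanged and makes $\mathit{acc}$ false. An open letter read after $u$ is processed in three stages, using the classes of $u$.

1. Free every live slot for which the stored value of $\mathit{past}[A]$ is false. Set $\mathit{acc}$ iff some slot that is still live holds the new label.
2. Free every live slot whose set is also held by a smaller live slot.
3. Store the new label in the least free slot, and make that slot live.

On every letter, the relations $V_{j,\theta}$ are recomputed from their old values, the letter and the new $T_j$, using $\alpha\,\mathsf S\,\gamma\equiv\gamma\vee(\alpha\wedge\mathsf Y(\alpha\,\mathsf S\,\gamma))$. This is the pure-past construction behind Proposition 1, with parameters $\bar y$.

By induction, all these relations depend only on the classes of $\bar y$. When a class splits, the new slots inherit the data of the old one. Also by induction, during a block $\beta$ preceded by $u$, the live slots hold exactly the members of $\mathrm{Alive}(u)\cup\{Z_\beta\}$, possibly with repetitions. Indeed, Stage 1 leaves exactly $\mathrm{Alive}(u)$ by Lemma 4, and Stage 2 leaves one copy of each set, so Stage 3 finds a free slot.

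All updates are explicit first-order definitions, and $\mathit{acc}$ is initially false. So the automaton is deterministic, and by (1) it accepts $L(\phi_M)$. ∎

### Proof of Theorem 2

**Item 1, hardness.** Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete (Rogers 1967), and counter machines simulate Turing machines (Minsky 1967). So it is $\Sigma^0_2$-hard whether a non-halting counter machine $N$ visits a given state only finitely often.

Let $M$ simulate $N$ and increment an extra counter after each simulated step. After each visit to the given state, $M$ empties this counter in a loop at a new state, which is its only marked state.

If there are finitely many visits, $v$ is bounded. Otherwise, consider the end of any such loop, after $s$ simulated steps. At least $s$ steps so far are marked, and at most $3s$ are unmarked. So $v(n)\ge n/4$ infinitely often. Theorem 1(2) gives hardness of both problems.

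**Item 1, membership.** Over an $n$-element domain, a sentence expands into a propositional temporal formula, whose minimal automaton is computable. Polynomial memory thus has the form $\exists p\,\forall n$ followed by a decidable condition.

For determinizability, call an automaton *explicit* if $\Gamma$ is relational and non-rigid, $\phi_0$ defines each symbol by a formula of pure equality, and $\phi_T$ defines each primed symbol by a formula over $\Gamma\cup\Sigma$. We claim that $\phi$ is determinizable iff some explicit automaton agrees with it on all nonempty words.

Given such an automaton, add a proposition recording that a letter has been read, and require it for acceptance. The result is deterministic and accepts $L(\phi)$.

Conversely, take a deterministic automaton. Replace its rigid symbols by non-rigid ones that $\phi_T$ keeps constant. Replace functions by their graphs, requiring functionality in $\phi_0$ and on both sides of $\phi_T$. By the Löwenheim–Skolem theorem, initial states and successors are unique over domains of every size. Beth's theorem (1953) says that relations determined uniquely by a first-order sentence are definable by first-order formulas. It therefore supplies definitions of the initial state and of the successor, valid whenever these exist. An explicit automaton applies these definitions, records in a proposition whether $\phi_0$ and $\phi_T$ have held so far, and requires this proposition for acceptance. The claim follows.

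For an explicit automaton and a length $n$, unfolding the definitions expresses acceptance as a first-order sentence over $n$ copies of $\Sigma$. Satisfaction of $\phi$ unfolds likewise. Both sentences belong to monadic first-order logic with equality, where equivalence is decidable (Börger, Grädel, and Gurevich 1997). So determinizability is in $\Sigma^0_2$.

**Item 2.** Mark all states of $M$. If $M$ halts, $\phi_M$ has a pure-past one-variable equivalent. Otherwise $v(n)=n$, and $\phi_M$ is not determinizable. This reduces the halting problem to every set in the statement. Having a pure-past one-variable equivalent is in $\Sigma^0_1$, because candidates can be enumerated and equivalence is decidable.

**Item 3.** A computable bound on the length would leave finitely many candidates to test, contradicting Item 2.

For the arity, take any counter machine $N$. Let $M$ simulate $N$ in unmarked states while counting its steps. If $N$ halts after $h$ steps, $M$ runs phases $i=1,2,\dots$. Each phase doubles a counter that starts at $1$. It then moves the value $h$ to an auxiliary counter and back, making exactly $h$ marked steps.

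Phase $i$ takes $\Theta(2^i)$ steps, so $v(n)=h\log_2n+O(1)$, with constants depending on $N$. By Theorem 1, $\phi_M$ is determinizable and needs arity at least $h$. A computable bound on the arity would therefore bound the halting time of $N$, which is impossible. ∎

### Proof of Theorem 3

**Item 1.** The *type* of an element at a position is the set of subformulas of $\phi$ that it satisfies. Before the first position, give every element the empty type. At each position, associate with each element the pair formed by its previous type and the set of unary predicates it now satisfies. Let $\Pi$ be the set of realized pairs. By induction on subformulas, the new type of an element is determined by its pair, by $\Pi$, and by the current propositions.

Consider the following finite reachability game on sets of types. The environment picks the input propositions and a set $\Pi$ whose first projection is the current set of types. The controller picks the output propositions, and wins when the resulting types contain $\phi$.

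Every real move of the environment induces a move of this game, so a winning strategy of the controller transfers to the real game. If the controller has none, then the environment has a winning strategy in the finite game. It can follow this strategy over $\mathbb N$, realizing each $\Pi$ by splitting the elements of each type into infinite parts. So the two games have the same winner, and the winner of the finite one is computable.

**Item 2.** Let all symbols be inputs, and let each letter carry one move of a machine $M$. Let $\phi$ say that at least one of the following holds:

- the first source is not initial;
- some move is not proper;
- some target differs from the next source;
- the last move fails to respect an earlier one.

This is a pure-future one-variable sentence, since $\mathsf F(\mathit{last}\wedge P)$ fetches each component $P$ of the last move. A word that spells a trail falsifies $\phi$. In any other word, the shortest prefix that does not spell a trail satisfies $\phi$.

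If $M$ halts, trails have bounded length by Lemma 1, so the controller can always stop and win. Otherwise the environment wins by playing the canonical snapshots for $B_i=\{0,\dots,i-1\}$.

**Item 3.** The inputs describe a state of $M$ and sets $R_1,\dots,R_\ell,J$. The output is a set $O$.

Let $\mathit{legal}$ say, at the first position, that the state is $q_0$ and all $R_j$ are empty. At later positions it says that $J\ne\emptyset$, that the previous state is not halting, and that the letter follows the instruction of that state, as follows. Counter $j$ counts as zero iff the previous $R_j$ is empty. An increment adds $J$ to $R_j$ and requires them to be disjoint. A decrement removes $J$ from $R_j$ and requires $J\subseteq R_j$. No other change to $R_1,\dots,R_\ell$ is allowed. This is a one-variable sentence using only $\mathsf Y$. The specification is
$$
\neg\mathit{legal}\vee\big(\exists x\,(J(x)\wedge O(x))\wedge\exists x\,(J(x)\wedge\neg O(x))\big).
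$$
The controller can win at a position iff the letter is illegal or $|J|\ge2$. As long as neither happens, the numbers $|R_j|$ follow the run of $M$. So the controller wins if $M$ halts. Otherwise the environment wins by simulating $M$ with singletons. ∎
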